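\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}

\title{Ambiguity Sets the Optimal Schedule for Learning\\ Depth-Two Random Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the depth-two Random Language Model, transformers learn dense grammars in two stages and sparse grammars in one. We determine how much of this schedule is forced by the data. For every fixed sparsity $\beta$, as the vocabulary size $V$ grows, we find the exact exponents of the numbers of sentences, $V^{s_1}$ and $V^{s_2}$, that an optimal learner needs for the two stages. The exponents differ if and only if $\beta<\sqrt2$, where a pair of tokens leaves its parent ambiguous. The plateau therefore closes before the grammar freezes at $\beta=2$. For $\beta\ge\sqrt2$ and every fixed depth, the optimal last-token loss falls from $\ln V$ to its floor at a single exponent, that of the effective number of rules. For $\beta>\sqrt2$ this exponent is attained in polynomial time. When $\sqrt2<\beta<2$, the algorithm recovers the rules themselves, using frequent rules to identify rarer ones.
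\end{abstract}

\begin{figure}[h!]
\centering
\begin{tikzpicture}[xscale=3.6,yscale=0.5]
\draw[->] (0,0)--(2.6,0) node[right]{$\beta$};
\draw[->] (0,0)--(0,6.7);
\foreach \y in {1,...,6} \node[left] at (0,\y) {\small$\y$};
\draw[dotted] (1.414,0) node[below]{$\sqrt2$}--(1.414,6);
\draw[dotted] (2,0) node[below]{$2$}--(2,6);
\draw[thick,red] plot[domain=0:0.707](\x,{6-5*\x*\x})--plot[domain=0.707:0.816](\x,{5-3*\x*\x})--plot[domain=0.816:1.414](\x,{2+3*(2-\x*\x)*(2-\x*\x)/(8*\x*\x)});
\draw[thick,blue] plot[domain=0:0.707](\x,{3-\x*\x})--plot[domain=0.707:0.816](\x,{4-3*\x*\x})--(1.414,2);
\draw[thick] plot[domain=1.414:2](\x,{3-\x*\x/2})--(2.5,1);
\node[red] at (0.62,5){$s_2$};\node[blue] at (0.35,2.2){$s_1$};\node at (1.72,2.4){$s_1=s_2$};
\end{tikzpicture}
\caption{\label{fig:main}\textbf{The two stages merge before the grammar freezes.} Optimal sample-complexity exponents at depth two, for predicting a token from its sibling ($s_1$) and from the full context ($s_2$).}
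\end{figure}

\section{Introduction}

How many sentences does it take to acquire each level of a grammar? Random grammars make this question precise. In the Random Language Model (RLM)~\cite{degiuli,giorlandino}, a parameter $\beta$ tunes the number of rules in use, which freezes at $\beta=2$. Hernandez Moreno and Cagnetta~\cite{source} trained transformers on its depth-two version. At $\beta=1.2$ they observed two stages, at times proportional to $V$ and $V^3$. At $\beta=6$ they observed one, at a time proportional to $\sqrt V$. They left open how the latent variables are learnt and what fixes the exponent of the second stage. We answer the underlying statistical question: what each stage costs the best possible learner, and at which sparsity the stages merge.

Earlier theory mostly concerns the Random Hierarchy Model~\cite{rhm}, where each of $v$ symbols has $m$ equiprobable, unambiguous rules. There, correlation arguments predict that the first latent level is learnt from $vm^3$ sentences~\cite{cw}. Under balance and separation assumptions, clustering provably recovers all non-root levels from that many, up to logarithms~\cite{korchinski}. There are also guarantees for supervised networks~\cite{ren}, and predictions for power-law rules~\cite{zipf} and varying trees~\cite{parley}. None of these covers the RLM, where every rule is present and the weights span many powers of $V$. General low-rank estimation~\cite{jain} does apply at depth two, and reaches constant total variation error with $V^{3+o(1)}$ sentences.

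\paragraph{Our Contributions.} All results hold as $V\to\infty$ at fixed $\beta$ and fixed depth $L$, with one rule tensor shared by all levels, as in~\cite{source}.
\begin{itemize}
\item \textbf{Both exponents are found exactly at $L=2$,} for every $\beta>0$ and for learners of unlimited computing power (Theorem~\ref{thm:one}, Fig.~\ref{fig:main}).
\item \textbf{The schedule changes at $\beta=\sqrt2$.} From this value on, at every $L\ge2$, the whole descent of the optimal loss takes place at one exponent (Theorem~\ref{thm:two}).
\item \textbf{Frequent rules reveal the latent structure of rare ones.} For $\sqrt2<\beta<2$, a grammar has $M=V^{2-\beta^2/2}$ effective rules per symbol. We recover it in polynomial time from $V^{1+\varepsilon}M$ sentences, which is nearly linear in the number of effective rules.
\end{itemize}

\section{Random Language Model (RLM)}\label{sec:rlm}

\textbf{Data-Generating Process.} We call a pair of symbols $p\in[V]^2$ a \emph{phrase}. Each rule $a\to p$ has an independent coupling $\mathcal E_{ap}\sim\mathcal N(0,\ln V)$ and the probability
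\[
\Q_a(p)\coloneqq e^{\beta\mathcal E_{ap}}\Big/\sum_{p'}e^{\beta\mathcal E_{ap'}} .
\]
The root of a binary tree of depth $L$ receives a uniform symbol. Each internal node with symbol $a$ draws its two children from $\Q_a$. The $2^L$ leaves form a sentence, whose law given the grammar is $P$.

\textbf{Ambiguity.} The \emph{height} and the \emph{weight} of a rule are
\[
u_{ap}\coloneqq\mathcal E_{ap}/\ln V,\qquad y_{ap}\coloneqq t(u_{ap}),\qquad t(u)\coloneqq V^{\beta u-\beta^2/2-1}.
\]
Then $\E y_{ap}=1/V$, so the $V$ possible parents of a phrase have total weight one on average. For $\beta<2$, the rules typically used have height $\beta$ and weight $V^{\beta^2/2-1}$. They dominate the competing parents when $\beta>\sqrt2$ and are swamped by them when $\beta<\sqrt2$. This is the threshold of the law of large numbers for a sum of $V$ random exponentials~\cite{derrida,benarous}, recalled for the RLM in~\cite{giorlandino}.

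\textbf{Task.} A \emph{learner} is any possibly randomised map from $n$ independent sentences to a conditional law $\hat P$ of the last token given the others. It knows $V$, $\beta$ and $L$. Its test loss $\LL$ is the expectation of $-\ln\hat P$ under $P$. Let $H_0\coloneqq\ln V$, and for $\ell\ge1$ let $H_\ell$ be the entropy under $P$ of the last token given the preceding $2^\ell-1$. We write \emph{w.h.p.} for probability tending to one, over the grammar, the data and the learner.

\section{Learning schedule and sample complexities at $L=2$}

\textbf{Stages.} Following~\cite{source}, stage $\ell$ is \emph{completed} if $\LL\le(H_{\ell-1}+H_\ell)/2$. The stage \emph{has exponent $s$} if, for every $\varepsilon>0$, some learner completes it w.h.p.\ when $n\ge V^{s+\varepsilon}$, and every learner fails w.h.p.\ when $n\le V^{s-\varepsilon}$. Define
\[
\theta\coloneqq\min\Big\{2,\max\Big\{1,\frac12+\frac1{\beta^2}\Big\}\Big\},\quad
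\kappa\coloneqq(\theta-1)\Big(1-\frac{\theta\beta^2}2\Big),\quad
d\coloneqq\max\Big\{1,3-\frac{\theta^2\beta^2}2\Big\}.
\]

\begin{theorem}\label{thm:one}
Let $L=2$ and fix $\beta>0$. W.h.p., $H_0-H_1=V^{-\kappa+o(1)}$ and $H_1-H_2=V^{-3\kappa+o(1)}$. For $\beta<\sqrt2$ the two stages have exponents
\[
s_1=\min\{2,d\}+\kappa,\qquad s_2=\max\{2,d\}+3\kappa .
\]
For $\beta\ge\sqrt2$ they have exponents $s_1=s_2=d$. In particular, $s_2>s_1$ if and only if $\beta<\sqrt2$.
\end{theorem}

\begin{center}
\begin{tabular}{cccccc}
\toprule
$\beta^2$ & $(0,\frac12]$ & $[\frac12,\frac23]$ & $[\frac23,2]$ & $[2,4]$ & $[4,\infty)$\\
\midrule
$s_1$ & $3-\beta^2$ & $4-3\beta^2$ & $2$ & $3-\beta^2/2$ & $1$\\
$s_2$ & $6-5\beta^2$ & $5-3\beta^2$ & $2+3(2-\beta^2)^2/(8\beta^2)$ & $3-\beta^2/2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Origin of the exponents.} The proof (Apps.~\ref{app:exp}--\ref{app:dense}) has the following outline. For $\beta<\sqrt2$, the information is carried by the roughly $V^d$ rules of height $\theta\beta$. The sibling is informative when one such rule is used, whereas the cousins require three, hence the gaps $V^{-\kappa}$ and $V^{-3\kappa}$. For the first stage it suffices to learn \emph{either} these rules \emph{or} the table of $V^2$ phrase frequencies. The second stage requires \emph{both}, because errors in the table must not cancel the small gain from the cousins. Each sample complexity is a number of parameters divided by a gap.

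\textbf{Consequences for training.} A network trained online is a learner, so the lower bounds hold for every architecture and optimiser. At fixed batch size, the first stage is w.h.p.\ not completed after $V^{2-\varepsilon}$ steps at $\beta=1.2$, nor after $V^{1-\varepsilon}$ steps at $\beta=6$. The scalings $V$ and $\sqrt V$ measured in~\cite{source} therefore cannot persist as $V\to\infty$ at fixed batch size. The measured $V^3$ at $\beta=1.2$ lies well above the optimum, since $s_2\approx2.08$ there.

\section{A single stage at every depth for $\beta\ge\sqrt2$}

For $\beta\ge\sqrt2$ we have $V^d=VM$, where $M=\max\{1,V^{2-\beta^2/2}\}$ is the effective number of rules per symbol.

\begin{theorem}\label{thm:two}
Fix $\beta\ge\sqrt2$, $L\ge2$ and $\varepsilon>0$. There is $c>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $n\le V^{d-\varepsilon}$, every learner has $\LL\ge\ln V-V^{-c}$ w.h.p.
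\item[(b)] If $n\ge V^{d+\varepsilon}$, some learner has $\LL\le H_L+V^{-c}$ w.h.p. For $\beta>\sqrt2$ it runs in time polynomial in $V$.
\item[(c)] For $\sqrt2<\beta<2$, this learner reads only the last four tokens of each training sentence, and w.h.p.\ outputs rules with $\frac1V\sum_a\sum_p|\hat\Q_a(p)-\Q_a(p)|\le V^{-c}$.
\end{itemize}
\end{theorem}

\textbf{Mechanism.} Let $\sqrt2<\beta<2$. The rules of height about $u\in[\beta,2]$ carry a fraction $\pi\approx V^{-(u-\beta)^2/2}$ of the probability. Suppose that their parents are known, and take a phrase of slightly smaller height. It occurs about $nt(u)/V^2$ times. In a fraction $\pi^2$ of these occurrences, both the neighbouring phrase and the rule above the two are known, and they point to its parent. The algorithm can thus move down in height as long as $nt(u)\pi^2/V^2$ is large. Now
\begin{equation}\label{eq:key}
t(u)\,\pi^2/V^2=V^{-d+(u-\beta)(2\beta-u)+o(1)},
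\end{equation}
and $(u-\beta)(2\beta-u)\ge0$ on $[\beta,2]$. Once there are enough sentences to see the typical rules, every step of the descent succeeds. App.~\ref{app:alg} proves this, and shows how to start the descent and control its errors.

Growing a labelled set from reliable seeds is an old idea in language processing~\cite{yarowsky}, and anchors have been used to identify grammars~\cite{clark}. Our starting step resembles graph matching by local signatures~\cite{ding}. What is new is that, in the RLM, such a descent attains the statistical limit.

\section{Conclusions}

At depth two, the data force a polynomially wide plateau exactly when $\beta<\sqrt2$. Grammars with $\sqrt2<\beta<2$ are still dense, yet an efficient learner acquires all their levels at one exponent. A polynomially wide plateau in that range is therefore a property of the learner.

Three questions remain open. We prove no upper bound for transformers, so their exponent $3$ is not derived here. Our learners for $\beta\le\sqrt2$ are not efficient, and a computational gap may exist there. Finally, for $\beta<\sqrt2$ we treat only $L=2$.

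\appendix

\section{Notation and basic estimates}\label{app:basic}

\paragraph{Notation.} We write $A\lesssim B$ for $A\le V^{o(1)}B$. We write $A\ll B$ if $A\le V^{-c}B$ for some constant $c>0$ and all large $V$. Constants $c,C$ may depend on $\beta$, $L$ and the small parameters already fixed. An event holds \emph{w.o.p.} if it fails with probability $O(V^{-K})$ for every $K$. Brackets $\langle f\rangle$ denote the uniform average over all arguments of $f$, and $\|f\|_r\coloneqq\langle|f|^r\rangle^{1/r}$. The matrix norms $\|\cdot\|_F$ and $\|\cdot\|_\op$ are unnormalised. We may always assume that $\varepsilon$ is small.

The rules with parent $a$ form \emph{row} $a$. Set
\[
N_a\coloneqq\frac1V\sum_py_{ap},\qquad Y_{ap}\coloneqq V\Q_a(p)=\frac{y_{ap}}{N_a},\qquad S(p)\coloneqq\sum_aY_{ap}.
\]
For fixed $u>0$, the events $y\ge t(u)$ and $t(u)\le y<2t(u)$ both have probability $V^{-u^2/2+o(1)}$. Tilting by $y^r$ gives the height the law $\mathcal N(r\beta,1/\ln V)$, and
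\begin{equation}\label{eq:tilt}
\E y^r=V^{-r^2\beta^2/2}\,t(r\beta)^r,\qquad \E\big[y^r;|u-r\beta|>\delta\big]\le2V^{-\delta^2/2}\,\E y^r .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\nu$ be the law of the symbol at any given node.
\begin{itemize}
\item[(a)] W.o.p.\ $\max_aV\nu(a)\le\ln^LV$.
\item[(b)] If $\beta<2$, then w.o.p.\ $\min_aN_a\ge\frac12$ and $\min_aV\nu(a)\ge3^{-L}$. Also $\E|N_a-1|\ll1$ and $\E\|V\nu-1\|_1\ll1$.
\item[(c)] If $\beta<\sqrt2$, then w.o.p.\ $\min_pS(p)\ge\frac12$.
\item[(d)] Let $\beta\ge2$ and $0<\delta<1$. In a given row, the rules of height at most $2-\delta$ have expected total probability $\ll1$, and w.h.p.\ at least $\ln^3V$ rules have probability in $[V^{-\delta},2V^{-\delta}]$. W.h.p.\ $\min_aV\nu(a)\gtrsim1$.
\end{itemize}
\end{lemma}

\begin{proof}
The law $\nu$ is obtained from the uniform law by at most $L$ parent-to-child transition matrices. It suffices to bound their column sums, such as $\sum_{a,b'}\Q_a(b,b')$. Each is a sum of independent $[0,1]$ variables with total mean one, so Chernoff's bound gives (a).

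For (b) and (c), call a rule light if its height is at most $\beta+\delta$. Take $\delta$ so small that $t(\beta+\delta)\ll V$, and $t(\beta+\delta)\ll1$ in case (c). By~\eqref{eq:tilt}, light rules carry all but a fraction $\ll1$ of $\E y$. Chernoff's and Chebyshev's bounds for the light part give the claims on $N_a$.

Next condition on the weights outside a given column. W.o.p., in at least $0.9V$ rows they contribute at most $1.1$ to $N_a$. W.o.p.\ the light weights of the column in these rows sum to at least $0.8V$. As $x/(x+1.1)$ is subadditive, the column sum is at least $0.8/1.9>1/3$. For a single phrase $p$ in case (c), the light weights in such rows sum to at least $0.8$, and each contributes at least $y/1.2$ to $S(p)$.

Since $\frac1V\sum_p|Y_{ap}-y_{ap}|=|N_a-1|$, a column sum deviates from $1$ by at most $2\E|N_a-1|$ in mean. Transition matrices contract $\ell^1$, so $\E\|V\nu-1\|_1\ll1$.

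For (d), the largest height in a row exceeds any fixed number below $2$ w.o.p., and is at most $2$ w.h.p. For $h\le\beta$, the rules of height at most $h$ have expected total weight at most $V^{1-(\beta-h)^2/2}$. This equals $t(2)$ at $h=2$ and is at most $t(2)V^{-\delta^2/2}$ at $h=2-\delta$. The first claim follows, and the total weight of the row is $t(2)V^{o(1)}$ w.h.p. The second claim follows because w.o.p.\ every interval $[t,2t]$ at height near $2-\delta/\beta$ contains polynomially many weights of the row. By symmetry, each row independently has such a rule in a given column with probability at least $\ln^2V/V$. So w.o.p.\ all column sums are at least $V^{-\delta}$, for any fixed $\delta$.
\end{proof}

\paragraph{Tools.} We use four standard facts.

\emph{(T1) Aggregation}~\cite{yang}. For a finite family $\mathcal F$ of laws, there is an estimator with $\E\,\KL(P\|\hat P)\le\min_{F\in\mathcal F}\KL(P\|F)+\ln|\mathcal F|/(n+1)$ for every $P$. By the chain rule, the KL error on the last $2^\ell$ tokens bounds $\LL-H_\ell$.

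\emph{(T2) Fractional moments}~\cite{vbe}. Martingale differences satisfy $\E|\sum D_i|^r\le2\sum\E|D_i|^r$ for $1\le r\le2$. Suppose that each $f_I$ depends on a tuple $I$ of $k\le3$ distinct independent variables, and is centred in each of them. Ordering the indices and iterating gives $\E|\sum_If_I|^r\le C\sum_I\E|f_I|^r$.

\emph{(T3) Bounds on KL.} For $1<r\le2$ and $x\ge0$, we have $x\ln x-x+1\le C|x-1|^r$. So let $R\ge\frac1{20}$ be a density with respect to the uniform law, and $R'$ any function. Normalising $\max\{R',\frac1{20}\}$ gives a density $R''$ with $\KL(R\|R'')\le C\|R-R'\|_r^r$. Also $x\ln x-x+1\le(1+\ln K)|x-1|$ for $x\le K$ and $K\ge1$. So an estimate of $P$ with total variation error $\ll1$ has KL error $\ll1$ after mixing in the uniform law with weight $1/V$.

\emph{(T4) Random matrices}~\cite{tropp}. Consider a sum of independent positive semidefinite $V\times V$ matrices of norm at most $1$, with total mean $aI$. W.o.p.\ its norm is $O(a+\ln^2V)$, and all its eigenvalues are $(1+o(1))a$ if $a\gg1$. A $V\times V$ matrix with independent, centred, $O(1)$-bounded entries of variance at most $a$ has squared norm $\lesssim Va+1$ w.h.p.

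\section{Expansion of the sentence law for $\beta<\sqrt2$}\label{app:exp}

Let $L=2$ and $\beta<\sqrt2$. Write a sentence as two phrases $(p,q)$, with parents $Z_1,Z_2$. Its density is
\[
R(p,q)\coloneqq V^4P(p,q)=\sum_{r,z,a}Y_{r,za}Y_{zp}Y_{aq}=\sum_{z,a}S(za)Y_{zp}Y_{aq}.
\]
Let $R_1,R_2$ be the densities of $p$ and $q$. By Lemma~\ref{lem:basic}(c), w.o.p.
\begin{equation}\label{eq:floor}
R(p,q)\ge\tfrac12S(p)S(q)\ge\tfrac18,\qquad R_1,R_2\ge\tfrac14 .
\end{equation}
Put $\rho\coloneqq V^{-\kappa}=V\E y^\theta$, $u_*\coloneqq\theta\beta$ and $t_*\coloneqq t(u_*)=\min\{1,V^{3\beta^2/2-1}\}$. Then
\[
1/V\ll\rho\ll1,\qquad u_*^2\le8/3,\qquad V^2\rho/t_*^2=V^d .
\]
Fix a small $\delta>0$. Let $\zeta_{ap}$ be $y_{ap}\one\{|u_{ap}-u_*|\le\delta\}$ minus its mean. The $V\times V^2$ matrix $\zeta$ has i.i.d.\ entries in an interval of length $t_*V^{\beta\delta}$. Let $B(p)\coloneqq\sum_a\zeta_{ap}$, also viewed as a $V\times V$ matrix, and let $G\coloneqq\zeta^\top B\zeta$. Finally, put $\xi_{ap}\coloneqq Y_{ap}-1/V$ and $k_a(p)\coloneqq\sum_{r,z}\xi_{r,za}\xi_{zp}$.

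\begin{lemma}\label{lem:exp}
Write $R=R_1\otimes R_2+G+e$. W.h.p.,
\[
\|G\|_\theta^\theta\lesssim\rho^3,\quad\|e\|_\theta^\theta\ll\rho^3,\quad\|B\|_\theta^\theta\lesssim\rho,\quad\|R_i-1-B\|_\theta^\theta\ll\rho,\quad\|k\|_\theta^\theta\lesssim\rho^2 .
\]
\end{lemma}

\begin{proof}
A \emph{moment} here means an absolute moment of order $\theta$. Bounds on moments give bounds w.h.p.\ by Markov's inequality. Let $\mu\coloneqq\E y^\theta=\rho/V$, and note that $V^{-\theta}\ll\mu$.

\emph{Products.} Take $j\le3$ factors, each an entry of $\xi$, $\zeta$ or $\xi-\zeta$. Each factor is centred, depends on one row, and w.o.p.\ has modulus at most $3(y+1/V)$. If the positions are distinct, the product therefore has moment at most $C\mu^j$. If exactly two positions coincide, the moment is at most $CV^{u_*^2}\mu^j$, because $\E y^{2\theta}=V^{u_*^2}\mu^2$.

If the positions are distinct and one factor is $\xi-\zeta$, the moment is $\ll\mu^j$. Indeed,
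\[
|\xi-\zeta|\le y\,|1/N_a-1|+y\one\{|u-u_*|>\delta\}+1/V .
\]
After tilting the $j$ weights by $y^\theta$, their heights are within $\delta$ of $u_*$ and $|N_a-1|\ll1$, except with probability $\ll1$.

\emph{Distinct positions.} Let $T[\alpha](p,q)\coloneqq\sum_{r,z,a}\alpha_{r,za}\alpha_{zp}\alpha_{aq}$ for $\alpha\in\{\xi,\zeta\}$, so that $G=T[\zeta]$. Consider first the terms with three distinct positions. Those with distinct rows $r,z,a$ have a sum of moment at most $CV^3\mu^3$, by (T2). When exactly two rows coincide, apply (T2) to the sum over the third row, then Minkowski's inequality to the sum over the repeated row. This gives $CV^{1+\theta}\mu^3$. Three equal rows give $CV^\theta\mu^3$. The total is at most $C\rho^3$. Replacing one factor at a time, the same terms of $T[\xi]-T[\zeta]$ have a sum of moment $\ll\rho^3$.

\emph{Repeated positions.} There are three cases, each contributing $\ll\rho^3$ to $\|\cdot\|_\theta^\theta$.
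\begin{itemize}
\item The first factor shares its position with exactly one other. Each sentence has at most two such terms, of moment at most $CV^{u_*^2}\mu^3\ll\rho^3$.
\item All three positions coincide. This happens only in the sentences $zzzz$. As $\sum_z\E|\alpha_{z,zz}|\le2$, the contribution is $\lesssim V^{-4}\ll\rho^3$ w.h.p.
\item Only the last two coincide. Then $p=q$, which is a fraction $V^{-2}$ of the sentences, and the terms are $\alpha_{r,zz}\alpha_{zp}^2$. Those with $r=z$ give moment at most $CV^{\theta+u_*^2}\mu^3$. For $r\ne z$, split $\alpha_{zp}^2$ into its centred part and its mean, which is at most $CV^{\beta^2-2}$. By (T2) and Minkowski's inequality, these give $CV^{2+u_*^2}\mu^3$ and $CV^{\theta(\beta^2-1)}\rho$. All three bounds are $\ll V^2\rho^3$, since $u_*^2<3$ and $\theta(\beta^2-1)+2\kappa\le5/3$.
\end{itemize}
Hence $\|G\|_\theta^\theta\lesssim\rho^3$ and $\|T[\xi]-G\|_\theta^\theta\ll\rho^3$.

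\emph{Two factors.} The same argument applies to $k$. Terms with distinct positions give moment at most $C(V^2+V^\theta)\mu^2\le C\rho^2$, and replacing $\xi$ by $\zeta$ in them costs $\ll\rho^2$. A repeated position occurs in one term, and only if $p$ ends in $a$. It contributes at most $CV^{u_*^2-1}\mu^2\ll\rho^2$. Thus $\|k\|_\theta^\theta\lesssim\rho^2$. For $\bar k\coloneqq\frac1V\sum_ak_a$, replace $\xi$ by $\zeta$ and apply (T2) to the independent \emph{entries} of $\zeta$. The moment is at most $CV^{3-\theta}\mu^2$, so $\|\bar k\|_\theta^\theta\ll\rho^2$.

\emph{Conclusion.} Let $h\coloneqq S-1=\sum_a\xi_{a\cdot}$, $f\coloneqq R_1-1$ and $g\coloneqq R_2-1$. By (T2), $\|B\|_\theta^\theta\lesssim\rho$ and $\|h-B\|_\theta^\theta\ll\rho$. Expanding $Y=1/V+\xi$ and using $\sum_p\xi_{ap}=0$ gives
\[
R=1+f(p)+g(q)+h(p)h(q)+T[\xi],\qquad f=h+\bar k .
\]
So $\|f-h\|_\theta^\theta\ll\rho^2$, and the same holds for $g$ by symmetry. The lemma follows from $e=T[\xi]-G+(h-f)\otimes h+f\otimes(h-g)$.
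\end{proof}

We have $V\E\zeta_{ap}^2\le\rho V^{\beta\delta}$. Bernstein's inequality therefore gives, for fixed coefficients $|w_a|\le1$,
\begin{equation}\label{eq:bern}
\Big|\sum_aw_a\zeta_{ap}\Big|\le b_+\coloneqq(\sqrt\rho+t_*)V^{2\delta}\qquad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:mat}
Let $\beta^2<2/3$ and let $\delta$ be small. Let $\zeta^{(x)}$ be the $V\times V$ block of $\zeta$ whose phrases begin with $x$. W.h.p.:
\begin{itemize}
\item[(a)] $\max_p\sum_a\zeta_{ap}^2$, $\max_p|B(p)|$ and $\max_{p\ne q}|G(p,q)|$ are $\ll1$;
\item[(b)] all eigenvalues of $\zeta\zeta^\top$ are $(1+o(1))V\rho$, and $\max_x\|\zeta^{(x)}\|_\op\lesssim1$;
\item[(c)] $\|B\|_F^2\sim V^2\rho$, $\|B\|_\op^2\lesssim V\rho$ and $\|G\|_F^2\sim V^4\rho^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Here $\theta=2$, $b_+\ll1$ and $\E\zeta_{ap}^2\sim\rho/V$. The first two bounds in (a) follow from Bernstein's inequality. For the third, set the entries $p$ and $q$ of $B$ to zero. This changes $G(p,q)$ by $\ll1$ and makes $B$ independent of the columns $p,q$ of $\zeta$. Then apply~\eqref{eq:bern} twice. The remaining claims on $\zeta$ and $B$ follow from (T4) and Chebyshev's inequality, after discarding columns that violate the first two bounds in (a). W.o.p.\ there are none, so the means change negligibly. The claim on $G$ follows from (b) and the value of $\|B\|_F$.
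\end{proof}

\section{The two entropy gaps}\label{app:gaps}

Let $L=2$. The gaps are the divergences
\[
H_0-H_1=\KL\big(P(x_3,x_4)\,\|\,P(x_3)/V\big),\qquad H_1-H_2=\KL\big(P\,\|\,P(p,x_3)P(x_4|x_3)\big).
\]
For $\beta\ge\sqrt2$, both are at most $\ln V$, and $\kappa=0$. For $\beta<\sqrt2$, the chain rule bounds them by $\KL(R_2\|1)$ and $\KL(R\|R_1\otimes R_2)$. These are $\lesssim\rho$ and $\lesssim\rho^3$ by (T3) and Lemma~\ref{lem:exp}. It remains to prove the lower bounds.

\paragraph{The case $\beta^2<2/3$.} We use $\KL(R\|R')\ge\|\sqrt R-\sqrt{R'}\|_2^2$. We also use that a matrix $A$ is at squared Frobenius distance at least $\|A\|_F^2-2\|A\|_\op^2$ from any matrix of rank at most two.

Lemmas~\ref{lem:exp} and~\ref{lem:mat}(a) give $\|\sqrt{R_2}-1-B/2\|_2^2=o(\rho)$. As a matrix in $(x_3,x_4)$, the function $\sqrt{VP(x_3)}-1$ has rank at most one. So Lemma~\ref{lem:mat}(c) gives $H_0-H_1\ge(\frac14-o(1))\rho$.

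For the second gap, put $w\coloneqq1/(\sqrt R+\sqrt{R_1\otimes R_2})\le2$. Then
\begin{equation}\label{eq:sqrt}
\sqrt R-\sqrt{R_1\otimes R_2}-G/2=we+(w-\tfrac12)G .
\end{equation}
For $p\ne q$, the right side has modulus at most $C|e|+C(|f|+|g|+o(1))|G|$, with $f=R_1-1$ and $g=R_2-1$. By Lemma~\ref{lem:mat}, every row and column of $G$ has squared Euclidean norm $\ll V^2\rho^2$. Hence $\|fG\|_2^2+\|gG\|_2^2\ll\rho^3$. On the diagonal, $\sum_pG(p,p)^2\le\|B\|_\op^2\|\zeta\|_F^2\lesssim V^3\rho^2\ll V^4\rho^3$. So~\eqref{eq:sqrt} has squared norm $o(\rho^3)$.

Let $R'$ be the density of $P(p,x_3)P(x_4|x_3)$. For each $x_3$, the matrix $\sqrt{R'}-\sqrt{R_1\otimes R_2}$ in $(p,x_4)$ has rank at most two. The corresponding blocks of $G$ satisfy $\sum_{x}\|\zeta^\top B\zeta^{(x)}\|_\op^2\lesssim V^3\rho^2\ll\|G\|_F^2$. Therefore $H_1-H_2\ge(\frac14-o(1))\rho^3$.

\paragraph{The case $\beta^2\ge2/3$.} We use $\KL(P\|P')\ge P(P/P'\ge e^2)$, which follows by integrating $\ln x-1+1/x\ge\one\{x\ge e^2\}$. Fix a small $\delta$. Let $w\coloneqq t(\theta\beta+\delta)/V$ if $\beta<2$, and $w\coloneqq V^{-\delta}$ otherwise. In both cases $1/V\ll w\ll1$. \emph{Mark} the rules with probability in $[w,2w]$.

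Call a row \emph{rich} if its marked rules have total probability at least $\pi\coloneqq V^{-\kappa-2\delta}$. A given row is rich w.h.p. For $\beta\ge2$ this is Lemma~\ref{lem:basic}(d). For $\beta<2$, the marked probability is w.h.p.\ $V^{-(\theta\beta+\delta-\beta)^2/2+o(1)}$, and $(\theta\beta-\beta)^2/2=\kappa$.

By Lemma~\ref{lem:basic}, all single-symbol probabilities are $V^{-1+o(1)}$. So the phrase $x_3x_4$ of any marked rule has $VP(x_4|x_3)\gtrsim Vw\gg1$. These phrases have total probability $\gtrsim\pi$, and thus $H_0-H_1\gtrsim\pi$.

For the second gap, draw a derivation $D$ with a uniform root and each rule conditioned on being marked. Averaged over the grammar, w.h.p.\ it exists, its seven symbols are distinct, and its three rows are rich. Let $(p,x_3,x_4)$ be its sentence. We claim that w.h.p.
\begin{equation}\label{eq:replica}
P(x_3,x_4)\lesssim w/V,\qquad P(p,x_3)\lesssim w/V^2+w^3/V .
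\end{equation}
Condition on the sorted probabilities of each row and on $D$, including the ranks of its rules. Within a row, phrases are assigned to ranks by a uniform permutation. Now expose an independent ordinary derivation $D'$. At each node it repeats an exposed rule, or draws a \emph{fresh} phrase uniformly among those unused in the row. Its root also counts as fresh.

Suppose that $D'$ uses exactly the subset $U$ of the rules of $D$. The required tokens and the parents of the rules in $U$ must appear in $D'$. Each of them that is not a child of a rule in $U$ must be drawn fresh. If there are $j$ such symbols, the probability is $O(w^{|U|}V^{-j})$.

To produce $(x_3,x_4)$ we need $j=2$ if $U$ is empty, and $j\ge1$ otherwise. To produce $(p,x_3)$ we need $j=3$ if $U$ is empty, $j\ge2$ if $|U|\in\{1,2\}$, and $j=1$ if $|U|=3$. Markov's inequality gives~\eqref{eq:replica}.

Since $P(p,x_3,x_4)\ge w^3/V$, w.h.p.
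\[
\frac{P(p,x_3,x_4)\,P(x_3)}{P(p,x_3)\,P(x_3,x_4)}\gtrsim\min\{Vw,1/w\}\gg1 .
\]
So w.h.p.\ the grammar is such that, with probability at least $\frac12$, $D$ has rich rows and this ratio exceeds $e^2$. Removing the conditioning on marks multiplies the probability of such a derivation by at least $\pi^3$. Hence $H_1-H_2\ge\pi^3/2$. As $\delta$ is arbitrary, the gaps in Theorem~\ref{thm:one} are proved.

\section{Sample complexities for $\beta<\sqrt2$}\label{app:dense}

This appendix proves the exponents of Theorem~\ref{thm:one} for $\beta<\sqrt2$. For $\beta\ge\sqrt2$ they follow from Theorem~\ref{thm:two}, since both gaps are then $V^{o(1)}$.

\paragraph{Upper bounds.} Take $\delta<\varepsilon/2$, and round $R_1$, $R_2$, $B$ and $\zeta$ to multiples of $V^{-20}$. Each of the three tables has $e^{O(V^2\ln V)}$ possible values. W.h.p.\ at most $V^{d+2\delta}$ heights exceed $u_*-\delta$, which leaves $e^{O(V^{d+2\delta}\ln V)}$ possible values for $\zeta$.

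The function $1+B$ is determined by either $B$ or $\zeta$. The function $R_1\otimes R_2+G$ is determined by $R_1$, $R_2$ and $\zeta$. By Lemma~\ref{lem:exp}, \eqref{eq:floor} and (T3), they yield approximations of $R_2$ and $R$ with KL errors $\ll\rho$ and $\ll\rho^3$. Then (T1) and Markov's inequality give $\LL-H_1\ll\rho$ for $n\ge V^{s_1+\varepsilon}$, and $\LL-H_2\ll\rho^3$ for $n\ge V^{s_2+\varepsilon}$. By App.~\ref{app:gaps}, the stages are completed.

\paragraph{A criterion for failure.} The next lemma is a Fano-type change of measure. Write $\LL(R^0)$ for the loss of the last-token conditional of a density $R^0$.

\begin{lemma}\label{lem:fano}
Let $\mathcal F$ be a finite set of densities bounded below by $\frac1{20}$. Let $\omega=\omega(V)>0$, and fix $\delta,D>0$. Suppose that, on an event $\Omega$ that holds w.h.p., the grammar determines a decomposition $R=R^0+W+e$ with $R^0\in\mathcal F$, $\|W\|_\theta^\theta\lesssim\omega$ and $\|e\|_\theta^\theta\ll\omega$. Suppose that every fixed $v$ with $\|v\|_2=1$ satisfies
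\[
\PP\big(\Omega,\ \langle Wv\rangle^2\ge V^{-\delta}\omega\big)\le\exp(-V^D).
\]
If $n\omega+\ln|\mathcal F|\ll V^D$, then every learner has $\LL(R^0)-\LL\ll\omega$ w.h.p.
\end{lemma}

\begin{proof}
Let $P^0$ be the last-token conditional of $R^0$, and put $\ell\coloneqq\ln\frac12(1+\hat P/P^0)$. Then $\ell\ge-\ln2$, $2\ell\ge\ln(\hat P/P^0)$ and $\langle R^0(e^\ell-1)\rangle=0$. With $\theta'\coloneqq\theta/(\theta-1)\ge2$, we have $e^\ell-1-\ell\ge c(\ell^2+|\ell|^{\theta'})$. H\"older's and Young's inequalities give
\[
\LL(R^0)-\LL\le2\langle R\ell\rangle=2\langle(W+e)\ell\rangle-2\langle R^0(e^\ell-1-\ell)\rangle\le C\langle Wv\rangle^2+C\|e\|_\theta^\theta ,
\]
where $v\coloneqq\ell/\|\ell\|_2$, or $v\coloneqq1$ if $\ell=0$. It remains to show that $\langle Wv\rangle^2<V^{-\delta}\omega$ w.h.p.

On $\Omega$, (T3) gives $\KL(R\|R^0)\lesssim\omega$. The positive part of the log-likelihood ratio of the sample, under $R$ against $R^0$, has mean at most $n\KL(R\|R^0)+1\ll V^D$. So w.h.p.\ it is at most $V^D/2$. On that event we may replace the sample by one drawn from $R^0$, at the cost of a factor $\exp(V^D/2)$. For each fixed $R^0\in\mathcal F$, the resulting $v$ is independent of the grammar. The probability in question is thus at most $o(1)+|\mathcal F|\exp(-V^D/2)$.
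\end{proof}

\paragraph{Lower bound for the first stage.} Take $R^0=1$, $\omega=\rho$ and $W=B(p)+B(q)$. Lemma~\ref{lem:exp} gives the decomposition. Include in $\Omega$ the event $\max_p|B(p)|\le b_+$ of~\eqref{eq:bern}. For fixed $v$, we have $\langle Wv\rangle=V^{-2}\sum_pB(p)v'(p)$ with $\sum_pv'(p)^2\le4V^2$. The variables $B(p)\one\{|B(p)|\le b_+\}$ are independent, with superpolynomially small means. Hoeffding's inequality bounds the required probability by $2\exp(-cV^{2-\delta}\rho/b_+^2)$.

Since $V^2\rho/t_*^2=V^d$, we may take $D=\min\{2,d\}-6\delta$. If $n\le V^{s_1-\varepsilon}$ and $6\delta<\varepsilon$, Lemma~\ref{lem:fano} gives $H_0-\LL\ll\rho$. The stage is not completed.

\paragraph{Lower bound for the second stage, $\beta^2<1/2$.} Here $d>2$. Let $R^0$ be the product of $R_1$ and $R_2$, each rounded and normalised. Then $\ln|\mathcal F|=O(V^2\ln V)$. Also $\LL(R^0)\ge H_1$, because this predictor uses only $x_3$. Take $\omega=\rho^3$ and $W=G$, and include Lemma~\ref{lem:mat} in $\Omega$.

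View $\bar v\coloneqq v/V^2$ as a $V^2\times V^2$ matrix with $\|\bar v\|_F=1$. Let $\Pi$ project on its top $\lceil V^{3/2}\rceil$ left singular vectors, so that $\|(1-\Pi)\bar v\|_\op\le V^{-3/4}$. As $G$ has rank at most $V$,
\[
V^2|\langle Gv\rangle|=|\operatorname{tr}\bar v^\top G|\le\|\Pi G\|_F+V^{-1/4}\|G\|_F\lesssim V\rho\,\|\Pi\zeta^\top\|_F+V^{7/4}\rho^{3/2}.
\]
Thus, for small $\delta$, the event in Lemma~\ref{lem:fano} forces $\|\Pi\zeta^\top\|_F\ge V^{1-\delta}\sqrt\rho$.

This norm is a convex $1$-Lipschitz function of $\zeta$, with mean at most $2V^{3/4}\sqrt\rho$. For independent variables in an interval of length $l$, such a function exceeds its mean by $x$ with probability at most $e^{-x^2/2l^2}$ \cite[Thm.~6.10]{blm}. With $l=t_*V^{\beta\delta}$, we may take $D=d-5\delta$. Choose $5\delta<\min\{\varepsilon,d-2\}$. If $n\le V^{s_2-\varepsilon}$, Lemma~\ref{lem:fano} gives $H_1-\LL\ll\rho^3$.

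\paragraph{Lower bound for the second stage, $1/2\le\beta^2<2$.} Let $n\le V^{2+3\kappa-\varepsilon}$ and $\tau\coloneqq\rho^{3/2}V^{\varepsilon/4}$. We show that the error on the phrase frequencies alone exceeds the gap. To do so, we plant one rule that changes a prediction but cannot be detected.

Choose $a$, $p$ and $q=x_3x_4$ uniformly and independently. Obtain $\Q'$ from $\Q$ by redrawing $y_{aq}$ conditionally on lying in $[\tau,2\tau]$. Let $P'$ be its sentence law.

\emph{The law of the grammar barely changes.} In this range $3\kappa>(\sqrt2-\beta)^2$. For $\beta^2\le2/3$ this holds because $3\kappa\ge1$. Otherwise the ratio of the two sides is $\frac38(1+\sqrt2/\beta)^2\ge\frac32$. For small $\varepsilon$ we get
\[
V^{-3/4}\le\tau\ll t(\sqrt2)=V^{-(\sqrt2-\beta)^2/2}.
\]
So the binomial count $\#\{a':y_{a'q}\in[\tau,2\tau]\}$ has a diverging mean. Given $q$, the density of the new weights with respect to the old is this count divided by its mean. The two laws are therefore $o(1)$ apart in total variation.

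\emph{The law of the data barely changes.} W.h.p.\ $y_{aq}=o(\tau)$ and $N_a=1+o(1)$. Then $\Q'_a=(1-\lambda)\Q_a+\lambda\one_q$ with $\tau/2\le V\lambda\le3\tau$. In other words, each node with symbol $a$ is \emph{forced} to emit $q$ with probability $\lambda$. Splitting by the set of forced nodes,
\[
|P'-P|\le3\lambda P+\lambda(\Delta_0+\Delta_1+\Delta_2)+\Delta_3 .
\]
Here $\Delta_3$ accounts for two or more forced nodes and has total mass at most $3\lambda^2$. The root and the right node give
\[
\Delta_0(p',q')=\tfrac1V\Q_{x_3}(p')\Q_{x_4}(q'),\qquad\Delta_2(p',q')=\one\{q'=q\}\,P(p',Z_2=a),
\]
and $\Delta_1$ is the mirror image of $\Delta_2$.

Up to a constant, $\sum(\sqrt{P'}-\sqrt P)^2$ is at most the sum of $\sum\min\{\Delta,\Delta^2/P\}$ over the five terms $\Delta$. The terms $3\lambda P$ and $\Delta_3$ contribute $O(\lambda^2)$. So does $\lambda\Delta_0$, because $\Delta_0$ has mass $1/V$ and $\Delta_0\le2VP$ by Lemma~\ref{lem:basic}(c). Next,
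\[
V^3P(p',Z_2=a)=\sum_zS(za)Y_{zp'}=S(p')+VP(Z_2=a)-1+k_a(p')\lesssim S(p')+|k_a(p')| .
\]
By~\eqref{eq:floor} and Lemma~\ref{lem:exp}, $\lambda\Delta_2$ w.h.p.\ contributes
\[
\lesssim V^{-4}\sum_{p'}\big(\tau^2S(p')+\tau^\theta|k_a(p')|^\theta\big)\lesssim V^{-2}(\tau^2+\tau^\theta\rho^2)\le2\tau^2/V^2,
\]
since $\rho^2\le\tau\le\tau^{2-\theta}$. The same holds for $\lambda\Delta_1$. As $n\tau^2/V^2\le V^{-\varepsilon/2}$, the $n$-sample laws of $P$ and $P'$ are w.h.p.\ $o(1)$ apart in total variation.

\emph{The correct prediction changes.} W.h.p.\ $R(p,q)\le2$ and $V^3P(p,Z_2=a)\ge\frac14$. Hence $P'(p,q)\ge(1-\lambda)^3(1+\tau/16)P(p,q)$. The probability that some node is forced is $\lesssim\lambda/V$. Since $p$ is uniform, w.h.p.\ $P'(p,x_3)-P(p,x_3)\lesssim\lambda/V^3$, whereas $P(p,x_3)\ge V^{-3}/8$. So w.h.p.
\[
\ln P'(x_4|p,x_3)\ge\ln P(x_4|p,x_3)+\tau/20 .
\]

Train the learner on data from $P$. Put $\Gamma\coloneqq\ln[P(x_4|p,x_3)/\hat P(x_4|p,x_3)]$, and define $\Gamma'$ with $P'$ in the numerator. By the first two steps, the laws of $\Gamma$ and $\Gamma'$ are $o(1)$ apart. By the third,
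\[
\PP(\Gamma>-\tau/40)\le\PP(\Gamma'>\tau/40)+o(1)\le\PP(\Gamma>\tau/40)+o(1).
\]
So w.h.p.\ $|\Gamma|\ge\tau/40$ on at least half of all sentences. With~\eqref{eq:floor},
\[
\LL-H_2=\big\langle R\,(\Gamma-1+e^{-\Gamma})\big\rangle\ge c\tau^2\gg\rho^3 .
\]
The second stage is not completed.\qed

\section{The threshold for $\beta\ge\sqrt2$}\label{app:sparse}

\paragraph{Proof of Theorem~\ref{thm:two}(a).} Draw $j=\lceil V^{c_1}\rceil$ test derivations besides the $n$ training ones, with $0<c_1<d-\varepsilon$. Consider the rule that produces the last phrase of a given test derivation. We claim that it is used anywhere else with probability at most $V^{-c_0}$, where $c_0>0$ does not depend on $c_1$.

Averaged over the grammar, the symbols of a derivation are independent and uniform until a row is reused. So reuse within the same derivation has probability $O(1/V)$. Given the grammar, the other derivations are independent of this one and contain $O(V^{d-\varepsilon})$ rules. By Lemma~\ref{lem:basic}(a), the last rule equals a given $a\to q$ with probability $\lesssim\Q_a(q)/V$. This proves the claim for $\beta\ge2$, where $d=1$. For $\beta<2$, this probability is $\lesssim V^{-d+\beta\delta}$ for heights up to $\beta+\delta$. The larger heights have expected total probability $\lesssim V^{-\delta^2/2}$ by~\eqref{eq:tilt}. Taking $\delta=\varepsilon/4$ proves the claim.

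Reveal all derivations except the $j$ last phrases, then reveal these one at a time. At each step, the phrases not yet used with the current parent are equally likely, by symmetry. The expected total variation distance of the next phrase from uniform is therefore at most $V^{-c_0}+O(V^{d-2-\varepsilon})$. Since $d\le2$, for small $c_1$ the $j$ phrases can be coupled w.h.p.\ with uniform phrases independent of each other and of everything else.

Let $\ell_i$ be the value of $\ln\frac12(1+V\hat P)$ on the $i$th test sentence. With uniform last phrases, $\E\prod_ie^{\ell_i}=1$. Hence $\sum_i\ell_i\le\ln V$ w.h.p. Given the grammar and $\hat P$, the true $\ell_i$ are i.i.d., bounded in modulus by $\ln V$, and of mean at least $(\ln V-\LL)/2$. Chebyshev's inequality gives $\ln V-\LL\lesssim j^{-1/2}$ w.h.p.\qed

\paragraph{Proof of Theorem~\ref{thm:two}(b) for $\beta\ge2$ and $\beta=\sqrt2$.} Let $\beta\ge2$. W.h.p.\ each row has at most $V^{3\delta}$ rules of height above $2-\delta$. By Lemma~\ref{lem:basic}(a,d), all but $\ll1$ of the probability then lies on at most $V^{1+3\delta2^L}$ sentences. For small $\delta$, the empirical law has total variation error $\ll1$, and (T3) applies.

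Let $\beta=\sqrt2$. W.h.p.\ at most $V^{2+2\delta}$ rules have height above $\beta-\delta$. Keep these, round their weights and renormalise. By~\eqref{eq:tilt} and Lemma~\ref{lem:basic}(a,b), this changes $P$ by $\ll1$ in total variation. Now apply (T3) and (T1) with $2\delta<\varepsilon$.\qed

\section{Recovering the rules for $\sqrt2<\beta<2$}\label{app:alg}

This appendix proves the rest of Theorem~\ref{thm:two}. Now $(p,q)$ are the last two phrases of a sentence, and $Z_1,Z_2$ are their parents. Let $\sigma(p)\coloneqq\sum_ay_{ap}$, and let $\phi(p)\coloneqq\arg\max_ay_{ap}$ be the \emph{main parent} of $p$.

Fix a small $\gamma>0$ depending only on $\beta$ and $L$. Then fix $\delta>0$ much smaller than $\gamma$ and $\varepsilon$. Take heights $2-\delta=u_0>\dots>u_K=\beta+\delta$ with steps at most $\delta$, and $K$ constant. At a height $u$ of this list, put
\[
t\coloneqq t(u),\qquad m\coloneqq V^2\,\PP(t\le y<2t),\qquad\pi\coloneqq mt/V,\qquad\Lambda\coloneqq\ln^{L+1}V .
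\]
Then $V^\delta\le m\le V^{1-\delta}$ and $\pi\le1$. Eq.~\eqref{eq:key} holds and gives
\begin{equation}\label{eq:room}
t\pi^2\ge V^{10\gamma},\qquad nt\pi^2/V^2\ge V^{\varepsilon}.
\end{equation}

\paragraph{Algorithm.} Split $\lceil V^{d+\varepsilon}\rceil$ sentences into $K+2$ nearly equal batches. On the first batch, estimate $F(q)\coloneqq V^2P(q)$ and $J(p,q)\coloneqq P(p,q)/(P(p)P(q))$ by empirical frequencies. Here $P(p)$ and $P(q)$ are the laws of the left and right phrase. The \emph{pool} at height $u$ is $\A\coloneqq\{p:t/\Lambda\le\hat F(p)\le t\Lambda\}$.
\begin{enumerate}
\item \emph{Seed.} At height $u_0$, cut $[t,2t)$ into $\lceil V^{\gamma/4}\rceil$ equal bins. For $q\in\A$, let $\Phi(q)$ be the set of bins that contain some $\hat J(p,q)$ with $p\in\A$. For a symbol $b$, let $\Psi(b)$ be the set of bins that contain some $\hat F(zb)$. Set $\hat\phi(q)$ to any $b$ with $\Psi(b)=\Phi(q)$, or arbitrarily if there is none.
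\item \emph{Descent.} At heights $u_0,\dots,u_K$ in turn, form the sets
\[
\mathcal C(b)\coloneqq\{p\in\A:(\hat\phi(p),b)\in\A\}.
\]
Empty any set larger than $V^{\eta/2}m^2$, where $\eta>0$ is a constant fixed below for each round. Then, using a new batch, relabel every phrase $q$ by the $b$ that maximises the number of sentences $(p,q)$ with $p\in\mathcal C(b)$.
\item \emph{Output.} Let $\hat\Q_a(q)$ be proportional to $\hat F(q)\one\{\hat\phi(q)=a\}$, or uniform if this vanishes for all $q$.
\end{enumerate}
The running time is polynomial, and so is prediction from $\hat\Q$ by belief propagation. The seed relies on the levels sharing their rules: the same weights appear in $J$ and in $F$.

\paragraph{Structure of a pool.} Call a rule \emph{big} if its weight is at least $t/\Lambda^3$. Call $a\to p$ \emph{clean} if $\sigma(p)-y_{ap}\le V^\gamma$. A \emph{target} of $a$ is a phrase $q$ such that $a\to q$ is clean and has weight at least $tV^{-5\delta}$. Such a phrase has $\phi(q)=a$. W.h.p.\ the following hold at every height.

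(F1) In each of the three roles (parent, left child, right child), every symbol takes part in $\lesssim m$ big rules, and in $(1+o(1))m$ rules of weight in $[t,2t)$. Every phrase with $\sigma(p)\ge t/\Lambda^2$ has a big rule. These are Chernoff bounds. For the last one, the weights below $t/\Lambda^3$ have total mean at most $1$.

(F2) Every $p\in\A$ has $\sigma(p)\ge t/\Lambda^2$, $\max_z\Q_z(p)\lesssim t/V$, and probability $\gtrsim t/V^2$ in either position. Conversely, if $z\to p$ is clean, $y_{zp}\in[t,2t)$ and $N_z\le2$, then $p\in\A$. This follows from $F(p)=\sum_zV\nu(z)Y_{zp}$, Lemma~\ref{lem:basic}, and Chernoff's bound for $\hat F$.

(F3) The number of big rules that are not clean is $\lesssim V^{1-\gamma}m$. Indeed, cleanness is independent of the rule's own weight and fails with probability at most $V^{-\gamma}$.

(F4) For all but $\ll V$ symbols $a$, we have $N_a\le2$, and every target $q$ of $a$ satisfies
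\begin{equation}\label{eq:context}
\sum_{p\in\A}\Big|P(p|q)-P\big(Z_1=\phi(p)\,\big|\,Z_2=a\big)\,\Q_{\phi(p)}(p)\Big|\le\frac{V^{2\gamma}}t\ll\pi^2 .
\end{equation}
To see this, let $E$ be the event that the left phrase has a big rule whose parent is not $Z_1$. By Lemma~\ref{lem:basic},
\[
P(E)\lesssim V^{-2}\sum_{z,p}y_{zp}\one\{z'\to p\text{ is big for some }z'\ne z\}.
\]
The right side has mean $\lesssim m/V\le1/t$. So $P(E|Z_2=a)\le V^\gamma/t$ and $N_a\le2$ for all but $\ll V$ symbols. By (F1) and (F2), $p\in\A$ and $Z_1\ne\phi(p)$ imply $E$. Finally, a target has $P(Z_2\ne a|q)\lesssim V^{\gamma+5\delta}/t$, and $p$ is independent of $q$ given $Z_2$. This proves~\eqref{eq:context}.

Call $\hat\phi$ \emph{accurate} at a height if it differs from $\phi$ on $\ll Vm$ phrases of that pool. By (F1)--(F3), it suffices that the phrases of clean big rules in the pool are labelled correctly, apart from those of $\ll V$ parents.

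\begin{lemma}\label{lem:seed}
W.h.p.\ the seed is accurate at height $u_0$.
\end{lemma}

\begin{proof}
Here $m\le V^{2\delta}$. Call a symbol $a$ \emph{balanced} if $N_a$, and $V\nu(a)$ at every node, are within $V^{-\gamma}$ of $1$. For small $\gamma$, Lemma~\ref{lem:basic}(b) shows that all but $V^{1-\gamma}$ symbols are balanced.

Call a big rule \emph{flawed} if it is not clean, involves an unbalanced symbol, or has weight within $tV^{-\gamma/2}$ of the endpoint of a bin. The density of $y$ varies by a bounded factor on $[t/2,3t]$. With (F1) and (F3), there are thus $\lesssim V^{1-\gamma/4}m$ flawed rules. Discard $a$ if it fails (F4). Discard it also if some big rule $r\to za$ is flawed, or has a left child $z$ that is the parent of a flawed rule. The second step removes $\lesssim V^{1-\gamma/4}m^2\ll V$ symbols.

Let $\Phi^*(a)$ be the set of bins containing some $y_{r,za}$. Take a retained $a$, a target $q\in\A$ of $a$, and $p\in\A$ with $z\coloneqq\phi(p)$. Divide~\eqref{eq:context} by $P(p)\gtrsim t/V^2$. Since $V^2/t^3=m^2/(t\pi^2)\le V^{-9\gamma}$,
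\[
J(p,q)=\frac{P(Z_1=z,Z_2=a)}{P(Z_1=z)P(Z_2=a)}\,P(Z_1=z|p)+O(tV^{-\gamma}).
\]
If $za$ has no big rule, then $\sigma(za)<t/\Lambda^2$ by (F1). Both $J(p,q)$ and $F(za)$ are then $o(t)$. Otherwise $za$ has a unique big rule $r\to za$, and neither it nor $z\to p$ is flawed. Both $J(p,q)$ and $F(za)$ then equal $y_{r,za}+O(V^{-\gamma}(y_{r,za}+t))$. The statements on $F(za)$ hold for every $z$. Moreover, by (F1) and (F2), every $z$ such that $za$ has a big rule is the main parent of some $p\in\A$.

By~\eqref{eq:key}, for small $\gamma$,
\[
nP(p)P(q)\,t\gtrsim nt^3/V^4\ge V^{(u_0-\beta)(2\beta-u_0)-4\delta}\ge V^{3\gamma}.
\]
So Chernoff's bound gives the same estimates for $\hat J$ and $\hat F$. No relevant weight is near the endpoint of a bin, and therefore $\Phi(q)=\Phi^*(a)=\Psi(a)$.

The sets $\Phi^*(a)$ are independent. W.o.p.\ each comes from between $m/2$ and $2m$ weights. A weight in $[t,2t)$ falls in a given set of $2m$ bins with probability at most $\frac12$. Hence w.o.p.\ all these sets are distinct. Each discarded $b$ thus has $\Psi(b)=\Phi^*(a)$ for at most one $a$. For all other retained $a$, the targets in $\A$ receive the label $a$.
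\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $\hat\phi$ is accurate at height $u_i$. W.h.p., for all but $\ll V$ symbols $a$, the round at $u_i$ gives every target of $a$ the label $a$.
\end{lemma}

\begin{proof}
Let there be at most $V^{1-c_0}m$ errors in the pool, placed arbitrarily. Fix $\eta<\min\{c_0,\delta\}/20$. We compare the scores $P(\mathcal C(b)|q)$ of a target $q$ of $a$. We discard $\ll V$ symbols at each step, starting with those that fail (F4).

\emph{The right label scores $\gtrsim\pi^2$.} Call a rule $z\to p$ of weight in $[t,2t)$ \emph{usable} if it is clean, $N_z\le2$ and $\hat\phi(p)=z$. Only $\ll Vm$ rules of such weight are unusable. By (F1), each $a$ has $(1+o(1))m^2$ pairs of rules $(r\to za,\ z\to p)$ of such weight, and each rule lies in $O(m)$ pairs. So, for all but $\ll V$ symbols, at least $m^2/2$ pairs consist of usable rules.

These pairs give distinct phrases $p\in\mathcal C(a)$, by (F2). Each contributes $\gtrsim(t/V)^2$ to the main term of~\eqref{eq:context}. Also $\sum_b|\mathcal C(b)|\lesssim Vm^2$, so only $\ll V$ sets are emptied. For the remaining symbols, $P(\mathcal C(a)|q)\gtrsim\pi^2$.

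\emph{A high score requires a large overlap.} Let $\vartheta\coloneqq u_i/\beta\in(1,2)$. Since $V\E y^\vartheta\ge1$, (T2) and~\eqref{eq:tilt} give $\E\sigma^\vartheta\lesssim t^\vartheta m/V$. Hence
\[
\PP(\sigma\ge tV^{-\eta})\lesssim V^{2\eta}m/V,\qquad\E[\sigma;\sigma>tV^\eta]\ll\pi .
\]
Define $\mathcal N(a)\coloneqq\{z:\sigma(za)\ge tV^{-\eta}\}$ and $\mathcal D(a)\coloneqq\{p\in\A:\phi(p)\in\mathcal N(a)\}$. The variables $\sigma(za)$ are independent. So w.o.p., for all $a\ne b$, we have $|\mathcal N(a)\cap\mathcal N(b)|\lesssim1+V^{4\eta}m^2/V\le V^{-10\eta}m$. By (F1),
\begin{equation}\label{eq:disjoint}
|\mathcal D(a)\cap\mathcal D(b)|\lesssim V^{-10\eta}m^2 .
\end{equation}
By Markov's inequality, we may also assume that $\frac1V\sum_z\sigma(za)\one\{\sigma(za)>tV^\eta\}\ll\pi$.

The main term of~\eqref{eq:context}, summed over $\mathcal C(b)$, is $\lesssim tV^{-2}\sum_{p\in\mathcal C(b)}\sigma(\phi(p)a)$. Terms with $\sigma<tV^{-\eta}$ contribute at most $V^{-\eta/2}\pi^2$, by the cap on $|\mathcal C(b)|$. Terms with $\sigma>tV^\eta$ contribute $\ll\pi^2$, because each $z$ is the main parent of $\lesssim m$ phrases in the pool. The others contribute at most $V^\eta\pi^2|\mathcal C(b)\cap\mathcal D(a)|/m^2$. Therefore $P(\mathcal C(b)|q)\ll\pi^2$ unless
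\begin{equation}\label{eq:confuse}
|\mathcal C(b)\cap\mathcal D(a)|\ge2V^{-2\eta}m^2 .
\end{equation}

\emph{Few symbols have a large overlap with a wrong label.} Let $\mathcal M(b)$ be the set of mislabelled phrases in $\mathcal C(b)$. The rest of $\mathcal C(b)$ lies in $\mathcal D(b)$, by (F2). For $a\ne b$, \eqref{eq:disjoint} and~\eqref{eq:confuse} thus imply $|\mathcal M(b)\cap\mathcal D(a)|\ge V^{-2\eta}m^2$. If this holds for $j\le V^{3\eta}$ different symbols $a$, inclusion--exclusion gives
\[
|\mathcal M(b)|\ge jV^{-2\eta}m^2-j^2V^{-10\eta+o(1)}m^2\ge\tfrac12jV^{-2\eta}m^2 .
\]
The cap rules out $j=\lfloor V^{3\eta}\rfloor$. So at most $2V^{2\eta}|\mathcal M(b)|/m^2$ symbols $a\ne b$ satisfy~\eqref{eq:confuse}. Each mislabelled phrase lies in $\lesssim m$ sets $\mathcal C(b)$, so $\sum_b|\mathcal M(b)|\lesssim V^{1-c_0}m^2$. In total, $\lesssim V^{1-c_0+2\eta}\ll V$ symbols $a$ satisfy~\eqref{eq:confuse} for some $b\ne a$. Discard them.

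\emph{Sampling.} A target of a retained $a$ has $P(q)\gtrsim tV^{-2-5\delta}$. By~\eqref{eq:room}, the expected count of the label $a$ in the new batch is at least $V^{\varepsilon/2}$. That of every other label is smaller by a power of $V$. Chernoff's bound and a union bound over $(q,b)$ finish the proof.
\end{proof}

\paragraph{Conclusion.} The phrase of a clean big rule at height $u_{i+1}$ is a target at height $u_i$. So Lemmas~\ref{lem:seed} and~\ref{lem:round} give accuracy at every height, by induction over the constant number of rounds. After the last round, the phrase of every clean rule of height at least $\beta-\delta$ is labelled correctly, apart from those of $\ll V$ parents.

By Lemma~\ref{lem:basic}, \eqref{eq:tilt} and the argument for (F3), the rules that are lower, unclean, or have an exceptional parent are used at the last node with total probability $\ll1$. Hence $P(\hat\phi(q)\ne Z_2)\ll1$. The remaining rules number at most $V^{d+2\delta}\ll n$, so the empirical law of $q$ has total variation error $\ll1$.

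It follows that $V^{-2}\hat F(q)\one\{\hat\phi(q)=a\}$ is within $\ll1$ of the joint law of $(Z_2,q)$. Passing to conditionals,
\[
\sum_aP(Z_2=a)\sum_q|\hat\Q_a(q)-\Q_a(q)|\ll1 .
\]
Since $P(Z_2=a)\ge3^{-L}/V$, this proves Theorem~\ref{thm:two}(c). Couple derivations from $\Q$ and $\hat\Q$ node by node. By Lemma~\ref{lem:basic}(a), the two sentence laws are within $\ll1$ in total variation. Then (T3) gives Theorem~\ref{thm:two}(b).\qed

\end{document}
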